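# SHARP DUAL CONVERGENCE RATES FOR PENALTY ALGORITHMS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strict complementarity fails, the primal error of a penalty method, divided by the penalty parameter $r$, escapes to infinity. We determine what this escape costs the multiplier estimates. We consider solvable convex programs with locally Lipschitz gradients and a Slater point, without second-order or growth conditions. For a class of penalty functions $\theta$ containing the usual ones, and for bounded and sufficiently accurate primal iterates, the worst-case order of the distance to the $\theta^*$-center is an explicit function of $\theta$ and $r$. It is $r\ln^2(1/r)$ for the exponential penalty and $r^{1/3}$ for the inverse barrier. For these two penalties we identify the leading term, assuming Lipschitz Hessians and primal convergence. We also show that the corresponding penalty-proximal algorithms, with constant step-size, bounded iterates and small errors, attain the dual rates $\ln k/\sqrt{k}$ and $k^{-1/4}$. No parameter sequence fixed in advance does better.

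**Keywords.** Convex programming, penalty function, dual problem, rate of convergence.

**AMS Classification.** 90C25, 49M37.

## 1. Introduction

When a convex program has several Karush-Kuhn-Tucker (KKT) multipliers, a penalty function $\theta$ singles out one of them, the $\theta^*$-center, as the natural limit of the multiplier estimates [1]. Alvarez, Carrasco and Champion [2] studied this selection for inexact algorithms, without strict complementarity or second-order conditions. They observed in [2, Remark 4.3] that the primal error divided by the penalty parameter $r$ must diverge when strict complementarity fails. Their numerical example plots this divergent quantity next to the dual error. We ask how the first affects the second. Without a growth condition the primal path need not even converge [3], so one might expect arbitrarily slow dual convergence. We show instead that there is a worst-case rate, and that it depends on $\theta$ alone.

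The dual rates that we know of require more structure. In Linear Programming, the dual path of the exponential penalty converges exponentially fast [4]. For nonlinear programs, the classical rate $O(r)$ rests on linear independence, strict complementarity and second-order sufficiency [5, 6]. Linear independence is removed for the log-barrier in [7, 8], under second-order conditions. The rate $O(\sqrt r)$ is proved in [9] for the exponential penalty in discrete unbalanced transport, where the constraints are linear and the objective is locally strongly convex. For penalty-proximal algorithms, dual convergence in Linear Programming is established in [10, 11].

In §2 we attach to $\theta$ an escape scale $\omega(r)$. In §3 we prove that, for convex data with locally Lipschitz gradients and under Slater's condition, bounded and accurate iterates have dual error $O(r\omega(r)^2)$. A single planar program attains this order for every admissible $\theta$. For exponential and inverse-power penalties, with Lipschitz Hessians and primal convergence, we also compute the leading term. In §4 we find the best parameter sequence for the penalty-proximal algorithm with bounded iterates, for a class of penalties that contains these. To our knowledge, these are the first sharp rates of convergence to the $\theta^*$-center for general smooth convex programs. Our proofs do not use the convergence theorems of [2]; see Remark 3.2.

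## 2. Penalty Methods and the Escape Scale

We consider the problem

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\}.$$

Throughout the paper, each $f_i:\mathbb R^d\to\mathbb R$ is convex with a locally Lipschitz gradient, the optimal set $S(P)$ is nonempty, and

$$\exists \hat x\in\mathbb R^d,\quad f_i(\hat x)<0,\quad i=1,\dots,m. \tag{S}$$

We write $v(P)$ for the optimal value and $L(x,\lambda):=f_0(x)+\sum_i\lambda_if_i(x)$. The dual optimal set $S(D)$ is nonempty and compact, and it is the set of KKT multipliers at any point of $S(P)$. The penalized objective is

$$f(x,r):=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),\qquad r>0.$$

We always assume that $\theta$ is a closed convex function such that

$$\begin{array}{ll}
\text{(a)}&\operatorname{dom}\theta=\,]-\infty,\kappa[\text{ with }\kappa\in[0,\infty],\text{ and }\theta\text{ is }C^2\text{ there, with }\theta''>0;\\
\text{(b)}&\theta'\text{ maps }]-\infty,\kappa[\text{ onto }]0,+\infty[;\\
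\text{(c)}&s\mapsto s\,\theta'(-s)\text{ is nonincreasing for large }s.
\end{array}\tag{H$_1$}$$

If $S(P)$ is bounded, then $f(\cdot,r)$ has minimizers $x(r)$ for small $r$, and they remain bounded as $r\searrow0$ [1].

**Definition 2.1.** *The* escape scale *$\omega(r)>0$ and the* dual rate *$\rho(r)$ are given by*

$$\theta'(-\omega(r))=r\,\omega(r),\qquad \rho(r):=r\,\omega(r)^2 .$$

Since $\theta'(-s)/s$ decreases from $+\infty$ to $0$ on $]0,+\infty[$, the number $\omega(r)$ is well defined. As $r\searrow0$ we have $\omega(r)\nearrow+\infty$ and $r\omega(r)\searrow0$. In particular,

$$\omega(\Lambda r)\ge\omega(r)/\Lambda\quad\text{for }\Lambda\ge1. \tag{1}$$

By (H$_1$)(c), $\rho(r)=\omega(r)\theta'(-\omega(r))$ is nondecreasing in $r$ near $0$. The usual examples are as follows.

| $\theta(u)$ | $\omega(r)$ | $\rho(r)$ |
|---|---|---|
| $\exp(u)$ | $\sim\ln(1/r)$ | $\sim r\ln^2(1/r)$ |
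| $(-u)^{-p}/p$, $p>0$ | $r^{-1/(p+2)}$ | $r^{p/(p+2)}$ |
| $-\ln(-u)$ | $r^{-1/2}$ | $1$ |

Let $I:=\{i\mid \lambda_i>0\text{ for some }\lambda\in S(D)\}$ and $I_0:=I\cup\{0\}$. The *$\theta^*$-center* $\lambda^*$ is the minimizer of $\sum_{i\in I}\theta^*(\lambda_i)$ over $S(D)$, where $\theta^*$ is the Fenchel conjugate. As $(\theta^*)'=(\theta')^{-1}$ tends to $-\infty$ at $0$, we have $\lambda_i^*>0$ for $i\in I$. We set $u_i^*:=(\theta')^{-1}(\lambda_i^*)$ for $i\in I$, and $\lambda_0^*:=1$.

We study sequences $(x^k,r_k)_k$ with $f(x^k,r_k)<+\infty$ such that

$$r_k\to0,\qquad (x^k)_k\text{ is bounded},\qquad g^k:=\nabla_xf(x^k,r_k)\to0. \tag{H$_2$}$$

Their multiplier estimates are $\lambda_i^k:=\theta'(u_i^k)$, where $u_i^k:=f_i(x^k)/r_k$. Thus $g^k=\nabla_xL(x^k,\lambda^k)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the program, on $\theta$ and on the sequence.

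The next lemma is a variant of [2, Lemma 2.1] that does not need primal convergence.

**Lemma 2.1.** *Under* (H$_2$)*, the sequence $(\lambda^k)_k$ is bounded and every cluster point of $(x^k)_k$ lies in $S(P)$.*

*Proof.* Distinguishing $u_i^k\le-1$ from $u_i^k>-1$ and using (H$_1$)(c), we get $\lambda_i^kf_i(x^k)\ge-r_k(C+\lambda_i^k)$. The inequality $L(\hat x,\lambda^k)\ge L(x^k,\lambda^k)+\langle g^k,\hat x-x^k\rangle$ then gives $\sum_i\lambda_i^k(|f_i(\hat x)|-r_k)\le C$. So $(\lambda^k)_k$ is bounded, and hence $f_i(x^k)\le Cr_k$ and $\lambda_i^kf_i(x^k)\to0$. Every cluster point of $(x^k,\lambda^k)_k$ is therefore a KKT pair. □

Given $\bar x\in S(P)$, we write

$$a_i:=\nabla f_i(\bar x),\qquad F:=\operatorname{Span}\{a_i\mid i\in I\},\qquad N:=\Big\{\mu\in\mathbb R^I\ \Big|\ \sum_{i\in I}\mu_ia_i=0\Big\}.$$

The constraints outside $I$ split into the weakly active ones, $J:=\{j\notin I\mid f_j(\bar x)=0\}$, and the inactive ones, $K:=\{j\mid f_j(\bar x)<0\}$. *Strict complementarity* at $\bar x$ means that $J=\emptyset$.

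**Lemma 2.2.** *There exist $\bar v\in F$ and $\bar z\in F^\perp$ such that $\langle a_i,\bar v\rangle=u_i^*$ for $i\in I$ and $\langle a_j,\bar z\rangle\le-2$ for $j\in J$.*

*Proof.* The optimality of $\lambda^*$ gives $(u_i^*)_{i\in I}\in N^\perp$, which yields $\bar v$; compare [2, Lemma 3.2]. Suppose that $\bar z$ does not exist. Gordan's theorem, applied in $F^\perp$, provides a relation $\sum_{i\in I\cup J}\alpha_ia_i=0$ with $(\alpha_j)_{j\in J}$ nonnegative and nonzero. Then $\lambda^*+\epsilon\alpha\in S(D)$ for small $\epsilon>0$, contrary to the definition of $I$. □

Finally, we introduce the remainders $R_i(x):=f_i(x)-f_i(\bar x)-\langle a_i,x-\bar x\rangle\ge0$ and the *Lagrangian gap*

$$\Delta(x):=L(x,\lambda^*)-v(P)=\sum_{i\in I_0}\lambda_i^*R_i(x). \tag{2}$$

The function $\Delta$ does not depend on $\bar x$, and $R_i\le\Delta/\lambda_i^*$ for $i\in I_0$.

## 3. Rate of Convergence to the $\theta^*$-Center

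### 3.1. A Universal Bound

The following theorem requires neither primal convergence nor any growth of the data near $S(P)$.

**Theorem 3.1.** *Assume* (S), (H$_1$) *and* (H$_2$)*, and set $\Gamma_k:=\|g^k\|\big(\|g^k\|+\operatorname{dist}(x^k,S(P))\big)$. Then*

$$\|\lambda^k-\lambda^*\|=O\Big(\rho(r_k)+\frac{\Gamma_k}{r_k}\Big),\qquad \operatorname{dist}(\lambda^k,S(D))=O\big(r_k\omega(r_k)+\sqrt{\Gamma_k}\big).$$

*In particular, if $\|g^k\|=O(r_k^2)$, these two errors are $O(\rho(r_k))$ and $O(r_k\omega(r_k))$.*

*Remark 3.1.* Suppose that $\rho(r_k)\to0$ and $\|g^k\|=O(r_k^2)$. Since $r\omega(r)=o(\rho(r))$, we get $I=\{i\mid\lambda_i^k\ge\rho(r_k)\}$ for all large $k$. This test involves no constant of the problem. The identification of $I$ in [12], which also covers nonconvex programs, uses second-order sufficiency.

The proof rests on the fact that the Lagrangian gap controls the dual error.

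**Lemma 3.1.** *Assume* (H$_2$) *and $x^k\to\bar x$. Set $\Delta_k:=\Delta(x^k)$ and*

$$\delta_k:=\Big\|\sum_{i\in I}(\lambda_i^k-\lambda_i^*)a_i\Big\|+\sum_{j\in J\cup K}\lambda_j^k .$$

*Then $\delta_k=O(\|g^k\|+\sqrt{\Delta_k}+r_k)$ and $\|\lambda^k-\lambda^*\|=O(\delta_k+\Delta_k/r_k)$.*

*Proof.* With $\lambda_0^k:=1$, the relation $a_0=-\sum_{i\in I}\lambda_i^*a_i$ gives

$$g^k=\sum_{i\in I}(\lambda_i^k-\lambda_i^*)a_i+\sum_{i\in I_0}\lambda_i^k\nabla R_i(x^k)+\sum_{j\in J\cup K}\lambda_j^k\nabla f_j(x^k). \tag{3}$$

Let $M>0$ be a Lipschitz constant of $\nabla R_i$ near $\bar x$. For $x$ close to $\bar x$,

$$0\le R_i\big(x-\nabla R_i(x)/M\big)\le R_i(x)-\|\nabla R_i(x)\|^2/(2M). \tag{4}$$

So the middle sum in (3) is $O(\sqrt{\Delta_k})$. For $j\in K$ we have $\lambda_j^k\le\theta'(-c/r_k)=O(r_k)$ by (H$_1$)(c). Now take the scalar product of (3) with $\bar z$. The first sum disappears, and $\langle\nabla f_j(x^k),\bar z\rangle\le-1$ for $j\in J$ and large $k$. Hence $\sum_{j\in J}\lambda_j^k=O(\|g^k\|+\sqrt{\Delta_k}+r_k)$. Returning to (3), we obtain the first estimate.

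For the second one, set $w^k:=(x^k-\bar x)/r_k$. Then

$$u_i^k-u_i^*=\langle a_i,w^k-\bar v\rangle+R_i(x^k)/r_k,\qquad i\in I, \tag{5}$$

and consequently

$$\sum_{i\in I}\mu_i(u_i^k-u_i^*)=\sum_{i\in I}\mu_iR_i(x^k)/r_k\qquad\text{for all }\mu\in N. \tag{6}$$

Since $\theta''>0$ and $(\lambda^k)_k$ is bounded,

$$c\min\{1,|u_i^k-u_i^*|\}\le|\lambda_i^k-\lambda_i^*|\le C\min\{1,|u_i^k-u_i^*|\},\qquad i\in I. \tag{7}$$

We may assume $I\ne\emptyset$. Let $U_k:=\max_{i\in I}|u_i^k-u_i^*|$. The vector $(\lambda_i^k-\lambda_i^*)_{i\in I}$ has a component of norm $O(U_k)$ in $N$ and a component of norm $O(\delta_k)$ in $N^\perp$. Applying (6) to the first component, we get

$$c\,U_k\min\{1,U_k\}\le\sum_{i\in I}(\lambda_i^k-\lambda_i^*)(u_i^k-u_i^*)\le C\,U_k\,(\Delta_k/r_k+\delta_k).$$

Together with (7), this bounds the coordinates in $I$. The other coordinates are at most $\delta_k$. □

*Proof of Theorem 3.1.* It suffices to prove the estimates along every subsequence on which $x^k$ converges. By Lemma 2.1 we may thus assume $x^k\to\bar x\in S(P)$. We take $k$ large, omit this index and write $\omega=\omega(r)\ge1$.

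If $\pi$ is the projection of $x$ onto $S(P)$, then $L(x,\lambda)\le L(\pi,\lambda)+\langle g,x-\pi\rangle\le v(P)+\Gamma$. Therefore

$$\Delta\le\Gamma+r\sum_{i\in I}(\lambda_i^*-\lambda_i)u_i-r\sum_{j\in J\cup K}\lambda_ju_j .$$

By the monotonicity of $\theta'$ and Lemma 2.2,

$$\sum_{i\in I}(\lambda_i^*-\lambda_i)u_i\le\sum_{i\in I}(\lambda_i^*-\lambda_i)\langle a_i,\bar v\rangle\le\|\bar v\|\,\delta .$$

Moreover, $-\lambda_ju_j\le\omega\lambda_j$ if $u_j\ge-\omega$, while $-\lambda_ju_j\le\rho(r)$ otherwise, by (H$_1$)(c). Using Lemma 3.1, we obtain

$$\Delta\le\Gamma+Cr\omega\,\delta+mr^2\omega^2\le\Gamma+Cr\omega\big(\|g\|+\sqrt\Delta\big)+Cr^2\omega^2 .$$

Since $\|g\|^2\le\Gamma$, Young's inequality gives $\Delta=O(B)$ with $B:=r^2\omega^2+\Gamma$. Thus $\delta=O(\sqrt B)$, and Hoffman's error bound [13] for the polyhedron $S(D)$ gives $\operatorname{dist}(\lambda,S(D))=O(\sqrt B)$. Finally $\sqrt B\le B/r$, so Lemma 3.1 yields $\|\lambda-\lambda^*\|=O(B/r)$. □

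One program attains both rates, whatever the penalty.

**Proposition 3.1.** *For every $\theta$ satisfying* (H$_1$)*, the exact dual path $\lambda(r)$ of*

$$\min\{-x_1\mid x_1+\tfrac12x_2^2\le0,\ \ x_1\le0,\ \ x_2\le0\} \tag{8}$$

*satisfies $\|\lambda(r)-\lambda^*\|\ge c\rho(r)$ and $\operatorname{dist}(\lambda(r),S(D))\ge r\omega(r)/2$ for small $r$.*

*Proof.* Here $S(P)=\{0\}$, $S(D)=\{\lambda\ge0\mid\lambda_1+\lambda_2=1,\ \lambda_3=0\}$ and $\lambda^*=(\frac12,\frac12,0)$. At $x(r)$ we have $\lambda_1+\lambda_2=1$ and $\lambda_1x_2+\theta'(x_2/r)=0$. Hence $-x_2=r\omega(\lambda_1r)\ge r\omega(r)$, so $u_1-u_2=x_2^2/(2r)\ge\rho(r)/2$. As $u_1^*=u_2^*$ and $\rho$ is bounded near $0$, the first claim follows from (7). Also $\lambda_1\ge\frac12$, so $\lambda_3=\lambda_1|x_2|\ge r\omega(r)/2$. □

*Remark 3.2.* For the log-barrier, the same equations give $\lambda(r)\to(\frac35,\frac25,0)\ne\lambda^*$, although $f_0(x(r))-v(P)=5r/2$. A similar phenomenon is known in semidefinite programming [14]. Thus [2, Theorem 3.1], which deduces convergence to $\lambda^*$ from an objective gap $O(r_k)$, needs a further hypothesis. The difficulty lies in [2, Lemma 3.3]: the span of the gradients may lose dimension in the limit. The proof of [2, Theorem 4.1] uses the same lemma.

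### 3.2. The Leading Term

We now let $\theta(u)=\exp(u)$ or $\theta(u)=(-u)^{-p}/p$ with $p\ge1$. In the first case, $\beta$ denotes the function equal to $0$ on $]-\infty,-1]$ and to $+\infty$ elsewhere. In the second case, $\beta:=\theta$. Assuming that $f_i$ is $C^2$ near $\bar x\in S(P)$ for $i\in I_0$, we set $H_i:=\nabla^2f_i(\bar x)$ and $H:=\sum_{i\in I_0}\lambda_i^*H_i$. Define

$$(\sigma(r),Z):=\begin{cases}(\omega(r),\,F^\perp)&\text{if }J\ne\emptyset,\\(1,\ \bar v+F^\perp)&\text{if }J=\emptyset,\end{cases}$$

and consider the *escape problem*

$$\Phi_*:=\inf_{z\in Z}\Phi(z),\qquad\Phi(z):=\tfrac12\langle Hz,z\rangle+\sum_{j\in J}\beta(\langle a_j,z\rangle). \tag{9}$$

Its value is finite by Lemma 2.2, but it may not be attained. However, comparison with the midpoint gives

$$\tfrac18\langle H(z-z'),z-z'\rangle\le\tfrac12\big(\Phi(z)+\Phi(z')\big)-\Phi_*\qquad\text{for }z,z'\in Z .$$

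So there is $\hat z\in Z$ such that $H^{1/2}z^n\to H^{1/2}\hat z$ along every minimizing sequence. Since $0\preceq\lambda_i^*H_i\preceq H$, the same holds with $H_i$ in place of $H$. We set $q_i:=\frac12\langle H_i\hat z,\hat z\rangle$ for $i\in I_0$. We also set $b:=0$ if $J\ne\emptyset$, and $b:=-H\hat z$ if $J=\emptyset$. In the latter case $\hat z$ solves (9), so that $b\in F$.

**Theorem 3.2.** *Let $\theta$ be one of these penalties. Assume* (S) *and* (H$_2$)*, with $x^k\to\bar x$ and $\|g^k\|=O(r_k^2)$. Suppose that $f_i$ has a Lipschitz Hessian near $\bar x$ for $i\in I_0$. Then*

$$\lambda^k=\lambda^*+r_k\,\sigma(r_k)^2\,\big(\nu+o(1)\big),$$

*where $\nu_j=0$ for $j\notin I$, and $(\nu_i)_{i\in I}$ is the unique solution of*

$$\min\Big\{\sum_{i\in I}\Big(\frac{\mu_i^2}{2\theta''(u_i^*)}-q_i\mu_i\Big)\ \Big|\ \sum_{i\in I}\mu_ia_i=b\Big\}. \tag{10}$$

*Remark 3.3.* No definiteness of $H$ is assumed. In particular, for such data, the dual path is differentiable at $r=0$ whenever the primal path converges to a strictly complementary solution.

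If $J\neq\emptyset$ and $H$ is positive definite on $F^\perp$, the proof also gives $w^k/\omega(r_k)\to\hat z$. This describes the divergence noticed in [2]. For the exponential penalty, (9) is then a maximum-margin problem for the weakly active gradients, of the kind that arises for the exponential loss in classification [15].

The main obstacle in the proof is that $\|x^k-\bar x\|$ may be far larger than $r_k\sigma(r_k)$, which makes the usual Taylor remainder useless. Convexity provides a relative estimate instead. We obtain it by applying the classical argument (4), often credited to Glaeser [16], to a Bregman distance. Lipschitz Hessians play a similar role in Kiselman's study of shadows of convex bodies [17].

**Lemma 3.2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with an $M$-Lipschitz Hessian near $0$, where $M>0$. Suppose that $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and set $Q:=\nabla^2\varphi(0)$. Then, for small $x$,*

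$$\|\nabla\varphi(x)-Qx\|^2\le4M\|x\|\,\varphi(x),\qquad\varphi(x)\ge\tfrac12\big(1-C\sqrt{\|x\|}\big)\langle Qx,x\rangle .$$

*Proof.* Fix a small $x\ne0$, and let $\psi(y):=\varphi(y+x)-\varphi(y)-\langle\nabla\varphi(y),x\rangle\ge0$. The gradient

$$\nabla\psi(y)=\int_0^1\big[\nabla^2\varphi(y+sx)-\nabla^2\varphi(y)\big]x\,ds$$

is $2M\|x\|$-Lipschitz on the ball $\|y\|\le\|x\|$. This ball contains $y:=-\nabla\psi(0)/(2M\|x\|)$, so $0\le\psi(y)\le\psi(0)-\|\nabla\psi(0)\|^2/(4M\|x\|)$. This is the first inequality.

Let $\pi$ be the projection of $x$ onto the range of $Q$. Taylor's formula at $x$ and the first inequality give

$$\begin{aligned}0\le\varphi(x-\pi)&\le\varphi(x)-\langle\nabla\varphi(x),\pi\rangle+\tfrac12\langle Q\pi,\pi\rangle+\tfrac M2\|x\|\|\pi\|^2\\&\le\varphi(x)-\tfrac12\langle Qx,x\rangle+\sqrt{M\|x\|}\,\big(\varphi(x)+\|\pi\|^2\big)+\tfrac M2\|x\|\|\pi\|^2 .\end{aligned}$$

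Since $\|\pi\|^2\le C\langle Qx,x\rangle$, the second inequality follows. □

We also need an energy, which we define whenever $\inf\theta=0$. In that case $s\theta'(-s)\le2\theta(-s/2)\to0$, so $\rho(r)\to0$. Set $E(x,r):=f(x,r)-v(P)+r\sum_{i\in I}\theta^*(\lambda_i^*)$. Then

$$E(x,r)=\Delta(x)+r\sum_{i\in I}D_i\big(f_i(x)/r\big)+r\sum_{j\in J\cup K}\theta\big(f_j(x)/r\big), \tag{11}$$

where $D_i(u):=\theta(u)-\theta(u_i^*)-\lambda_i^*(u-u_i^*)$. All the terms in (11) are nonnegative.

For $\zeta\in F^\perp$ and $\sigma\in\{1,\omega(r)\}$, consider the test point $\bar y:=\bar x+r\bar v+r\sigma\zeta$. It satisfies $f_i(\bar y)/r=u_i^*+O(r\sigma^2)$ for $i\in I$. Hence, using only the Lipschitz continuity of the gradients,

$$\Delta(\bar y)=O(r^2\sigma^2),\qquad r\sum_{i\in I}D_i\big(f_i(\bar y)/r\big)=O(r^3\sigma^4)=o(r^2\sigma^2). \tag{12}$$

*Proof of Theorem 3.2.* Write $\sigma_k:=\sigma(r_k)$, $\tau_k:=r_k\sigma_k$ and $z^k:=(x^k-\bar x)/\tau_k$. Let $\beta_k(s):=\theta(\omega(r_k)s)/\rho(r_k)$. For the inverse powers, $\beta_k=\beta$. For the exponential, $\beta_k(s)=e^{\omega(r_k)(s+1)}/\omega(r_k)$.

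*Step 1.* We claim that

$$\limsup_{k\to\infty}\Big[\frac{\Delta_k}{\tau_k^2}+\sum_{j\in J}\beta_k(\langle a_j,z^k\rangle)\Big]\le\Phi_* . \tag{13}$$

Take $z\in Z$ such that $\langle a_j,z\rangle$ is interior to $\operatorname{dom}\beta$ for all $j\in J$. Let $\bar y^k$ be the test point for $r_k$, $\sigma_k$ and the projection $\zeta$ of $z$ onto $F^\perp$. Then $(\bar y^k-\bar x)/\tau_k\to z$. By convexity,

$$E(x^k,r_k)\le E(\bar y^k,r_k)+\|g^k\|\|x^k-\bar y^k\|=E(\bar y^k,r_k)+o(r_k^2).$$

For $j\in K$, both $f_j(x^k)$ and $f_j(\bar y^k)$ tend to $f_j(\bar x)<0$. The corresponding terms of (11) therefore differ by $o(r_k^2)$; for the inverse powers this uses $p\ge1$.

Remove these terms and divide by $\tau_k^2$. By (12), the right-hand side tends to $\Phi(z)$. The left-hand side is at least the bracket in (13), because $f_j(x^k)\ge\tau_k\langle a_j,z^k\rangle$ for $j\in J$. Finally, the infimum of $\Phi$ over the points $z$ considered is $\Phi_*$, as one sees by adding $\epsilon\bar z$. This proves (13).

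*Step 2.* We claim that

$$H^{1/2}z^k\to H^{1/2}\hat z\qquad\text{and}\qquad R_i(x^k)/\tau_k^2\to q_i,\quad i\in I_0. \tag{14}$$

Theorem 3.1 gives $u_i^k\to u_i^*$ for $i\in I$, and (13) gives $\Delta_k/r_k\to0$. By (5), the projection of $w^k$ onto $F$ tends to $\bar v$. Hence $\operatorname{dist}(z^k,Z)\to0$. For the exponential, (13) also forces $\limsup_k\langle a_j,z^k\rangle\le-1$ for $j\in J$.

Project $z^k$ onto $Z$ and add $\epsilon_k\bar z$, with $\epsilon_k\searrow0$ slowly enough. For either type of penalty, we obtain $\tilde z^k\in Z$ such that

$$\tilde z^k-z^k\to0,\qquad\beta(\langle a_j,\tilde z^k\rangle)\le\beta_k(\langle a_j,z^k\rangle),\quad j\in J .$$

Lemma 3.2, applied to $R_i(\bar x+\cdot)$, gives

$$R_i(x^k)/\tau_k^2\ge\tfrac12(1-o(1))\langle H_iz^k,z^k\rangle,\qquad i\in I_0. \tag{15}$$

By (2), (13) and (15), the sequence $(H^{1/2}z^k)_k$ is bounded and $\limsup_k\Phi(\tilde z^k)\le\Phi_*$. So $(\tilde z^k)_k$ is a minimizing sequence, which proves the first part of (14).

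Subtracting $\Phi(\tilde z^k)\ge\Phi_*$ from the bracket in (13), we get $\limsup_k\Delta_k/\tau_k^2\le\sum_{i\in I_0}\lambda_i^*q_i$. On the other hand, (15) gives $\liminf_kR_i(x^k)/\tau_k^2\ge q_i$ for each $i\in I_0$. As the weights in (2) are positive, (14) follows.

*Step 3.* Let $\nu^k:=(\lambda^k-\lambda^*)/(r_k\sigma_k^2)$. By (13) and Lemma 3.1, $\delta_k=O(\tau_k)$ and $(\nu^k)_k$ is bounded. We claim that $\nu_j^k\to0$ for $j\notin I$ and that $\sum_{i\in I}\nu_i^ka_i\to b$.

If $J\ne\emptyset$, this holds because $\delta_k=o(r_k\sigma_k^2)$. If $J=\emptyset$, then $\lambda_j^k=o(r_k)$ for $j\in K$, while Lemma 3.2 and (14) give $\nabla R_i(x^k)/r_k\to H_i\hat z$ for $i\in I_0$. The claim then follows on dividing (3) by $r_k$.

Now divide (6) by $r_k\sigma_k^2$ and use (14). Every cluster point $\nu'$ of $(\nu^k)_k$ satisfies

$$\sum_{i\in I}\mu_i\Big(\frac{\nu_i'}{\theta''(u_i^*)}-q_i\Big)=0\qquad\text{for all }\mu\in N .$$

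Thus $\nu'$ is feasible and stationary for (10), so $\nu'=\nu$. □

## 4. Rates for Penalty-Proximal Point Algorithms

### 4.1. An Upper Bound

Following [2], we consider the inexact scheme

$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f(x^k+e^k,r_k), \tag{PPPA}$$

where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential with respect to $x$. Its multiplier estimates are $\lambda_i^k:=\theta'(f_i(x^k+e^k)/r_k)$. The scheme is *exact* if $\eta^k$, $e^k$ and $\varepsilon_k$ vanish. We always suppose that $h_k\ge h>0$, and we set $t_k:=h_1+\dots+h_k$. We shall use the hypotheses

$$(x^k)_k\text{ is bounded},\qquad\|\eta^k\|+\|e^k\|+\sqrt{\varepsilon_k}=O(1/t_k); \tag{A$_1$}$$

$$r_k\to0\text{ and }t_kr_k\to+\infty,\text{ both monotonically for large }k; \tag{A$_2$}$$

$$\inf\theta=0,\qquad\theta(-s)=O(s\theta'(-s))\text{ and }\theta''(-s)=O(1)\text{ as }s\to+\infty. \tag{A$_3$}$$

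The exponential and all the inverse powers satisfy (A$_3$).

*Remark 4.1.* Suppose that (A$_3$) holds, $r_k\to0$ and $S(P)$ is bounded. Then the exact scheme satisfies (A$_1$). Indeed, for $M>\max_i\lambda_i^*$ we have $f(\cdot,r_k)\ge f_0+M\sum_i\max\{f_i,0\}-C$. The minimizers of the right-hand side form the set $S(P)$, so this function is coercive. As $f(\hat x,r_k)$ is bounded, we get $\langle\nabla_xf(x,r_k),x-\hat x\rangle\ge0$ whenever $\|x-\hat x\|$ exceeds some $R$. Hence $\|x^k-\hat x\|\le\max\{R,\|x^{k-1}-\hat x\|\}$.

**Theorem 4.1.** *Under* (S), (H$_1$) *and* (A$_1$)-(A$_3$)*, the multiplier estimates of* (PPPA) *satisfy*

$$\|\lambda^k-\lambda^*\|=O\Big(\rho(r_k)+\frac1{t_kr_k}\Big).$$

*Proof.* As in [2, Lemma 4.1], we first apply the Brøndsted-Rockafellar theorem [18]. It provides $y^k$ such that $\|y^k-x^k-e^k\|\le\sqrt{\varepsilon_k}$ and $\|G^k-g^k\|\le\sqrt{\varepsilon_k}$, where $G^k:=\nabla_xf(y^k,r_k)$. Since $1/t_{k-1}\le2h_k/(ht_k)$ for $k\ge2$, (A$_1$) gives

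$$y^k=y^{k-1}-h_kG^k+O(h_k/t_k). \tag{16}$$

*Step 1.* Set $E_k:=E(y^k,r_k)$ and $B_k:=r_k\rho(r_k)+1/t_k$. We prove an analogue of the classical $O(1/t_k)$ estimate [19], namely

$$E_k+\|G^k\|^2=O(B_k). \tag{17}$$

Fix any $\bar x\in S(P)$ and let $\bar y(s):=\bar x+s\bar v+s\omega(s)\bar z$. For small $s$ and $j\in J\cup K$, we have $f_j(\bar y(s))/s\le-\omega(s)$. So (11), (12) and (A$_3$) give $E(\bar y(s),s)\le Cs\rho(s)$.

For large $k$, put $\alpha_k:=1-(t_{k-1}/t_k)^3\le3h_k/t_k$, and define $s_k$ by $r_k=(1-\alpha_k)r_{k-1}+\alpha_ks_k$. By (A$_2$) we have $(1-\alpha_k)r_{k-1}<r_k\le r_{k-1}$, whence $0<s_k\le r_k$. Let $\tilde y^k:=(1-\alpha_k)y^{k-1}+\alpha_k\bar y(s_k)$.

The function $E$ is jointly convex, since $(a,r)\mapsto r\theta(a/r)$ is convex and is nondecreasing in $a$. Therefore

$$E_k\le E(\tilde y^k,r_k)+\langle G^k,y^k-\tilde y^k\rangle\le(1-\alpha_k)E_{k-1}+C\alpha_kr_k\rho(r_k)+\langle G^k,y^k-\tilde y^k\rangle .$$

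By (16) and boundedness, $y^k-\tilde y^k=-h_kG^k+O(h_k/t_k)$. The last term above is thus at most $-\frac12h_k\|G^k\|^2+Ch_k/t_k^2$. Multiplying by $t_k^3$, we get

$$t_k^3\Big(E_k+\frac h2\|G^k\|^2\Big)\le t_{k-1}^3E_{k-1}+Ch_k\,t_k^2B_k .$$

The sequence $t_k^2B_k=(t_kr_k\omega(r_k))^2+t_k$ is eventually nondecreasing. By summation, the left-hand side is at most $C+Ct_k^3B_k$, which proves (17).

*Step 2.* By (17), the sequence $(y^k)_k$ satisfies (H$_2$), and $\Delta(y^k)\le E_k=O(B_k)$. Let $\tilde\lambda^k$ be its multiplier estimates. Lemma 3.1, applied along convergent subsequences, gives

$$\|\tilde\lambda^k-\lambda^*\|=O\big(\sqrt{B_k}+B_k/r_k\big)=O(B_k/r_k).$$

The arguments of $\theta'$ in $\lambda_i^k$ and $\tilde\lambda_i^k$ differ by $O(1/(t_kr_k))$, which tends to $0$. For large $k$ they lie in a half-line $]-\infty,\bar u]$ with $\bar u<\kappa$, where $\theta'$ is Lipschitz by (A$_3$). Hence $\|\lambda^k-\tilde\lambda^k\|=O(1/(t_kr_k))$, and the theorem follows. □

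### 4.2. The Best Parameter Sequence

Neither term in Theorem 4.1 can be improved.

**Theorem 4.2.** *Let $\theta$ satisfy* (H$_1$)*, and let $h_k\ge h>0$, $r_k\to0$ and $\gamma_k\to0$ be any positive sequences. There exist a $C^\infty$ convex program in $\mathbb R^3$, with a Slater point and a unique solution, and a starting point such that the exact scheme satisfies*

$$\|\lambda^k-\lambda^*\|\ge c\,\min\Big\{1,\ \rho(r_k)+\frac{\gamma_k}{t_kr_k}\Big\}\qquad\text{for infinitely many }k .$$

*Proof.* Let $b_n:=8^{-n}$ for $n\ge1$. Choose $k_1<k_2<\cdots$ such that $T_n:=t_{k_n}\ge8^{n^2}$ and $\gamma_{k_n}\le b_n^2/4$. Let $\chi$ be $C^\infty$ and nondecreasing, equal to $0$ on $]-\infty,\frac14]$ and to $1$ on $[\frac12,+\infty[$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(s):=\sum_{n\ge1}\frac{b_n}{2T_n}\big[\chi(s/b_n)-\chi(-s/b_n)\big].$$

The series and all its termwise derivatives converge uniformly. So $\varphi$ is $C^\infty$, convex, and positive away from $0$. On $[0,2b_n]$ the terms of index less than $n$ vanish, while the $n$-th term is constant on $[b_n/2,b_n]$. This gives

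$$\varphi'\le\frac{b_n}{T_n}\ \text{ on }[0,2b_n],\qquad\varphi(b_n)\ge\frac{b_n^2}{4T_n}\ge\frac{\gamma_{k_n}}{t_{k_n}}. \tag{18}$$

We add $\varphi(x_3)$ to the first constraint of (8), which changes neither $S(D)$ nor $\lambda^*$. We start from $x^0=(-2,-1,1)$.

If $\lambda^k\not\to\lambda^*$, there is nothing to prove. Otherwise $\lambda_1^k\to\frac12$. For large $k$ we then have $\lambda_1^k\le1$, $\sum_{l\le k}h_l\lambda_1^l\le t_k$ and

$$\|\lambda^k-\lambda^*\|\ge c\,(u_1^k-u_2^k)=\frac c{r_k}\Big(\tfrac12(x_2^k)^2+\varphi(x_3^k)\Big). \tag{19}$$

The second coordinate obeys $(1+h_k\lambda_1^k)x_2^k=x_2^{k-1}-h_k\theta'(x_2^k/r_k)$, so it stays negative. Put $s:=-x_2^k/r_k$ and $\Lambda:=1+1/h$. For large $k$ we get $\theta'(-s)\le\Lambda r_ks$, that is, $s\ge\omega(\Lambda r_k)$. By (1), $(x_2^k)^2/r_k\ge\rho(r_k)/\Lambda^2$.

The third coordinate obeys $x_3^k=x_3^{k-1}-h_k\lambda_1^k\varphi'(x_3^k)$, so it is positive and decreasing. For large $n$, consider the steps of index at most $k_n$ that end in $[0,2b_n]$. By (18), their total length is at most $b_n$. The first of them, if there is one, starts above $2b_n$. Hence $x_3^{k_n}\ge b_n$, and $\varphi(x_3^{k_n})\ge\gamma_{k_n}/t_{k_n}$.

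Inserting both bounds in (19) with $k=k_n$ completes the proof. □

**Corollary 4.1.** *Assume* (H$_1$) *and* (A$_3$)*, and fix step-sizes $h_k\ge h>0$. For large $k$, define $\omega_k>0$ by $\theta'(-\omega_k)=t_k^{-1/2}$.*

(i) *If $r_k=1/(\omega_k\sqrt{t_k})$ for large $k$, then $\|\lambda^k-\lambda^*\|=O(\omega_k/\sqrt{t_k})$ whenever* (S) *and* (A$_1$) *hold.*

(ii) *For any positive sequences $r_k\to0$ and $\gamma_k\to0$ fixed in advance, the bound $O(\gamma_k\omega_k/\sqrt{t_k})$ fails for a bounded exact run on some $C^\infty$ convex program satisfying* (S).

*Proof.* Let $\bar r_k:=1/(\omega_k\sqrt{t_k})$. Then $\bar r_k\searrow0$, $\omega(\bar r_k)=\omega_k$ and $\rho(\bar r_k)=1/(t_k\bar r_k)=\omega_k/\sqrt{t_k}$. So $(\bar r_k)_k$ satisfies (A$_2$), and Theorem 4.1 gives (i).

For (ii), compare $r_k$ with $\bar r_k$. The monotonicity of $\rho$ gives $\max\{\rho(r_k),1/(t_kr_k)\}\ge\omega_k/\sqrt{t_k}$ for large $k$. It remains to apply Theorem 4.2 with $\sqrt{\gamma_k}$ in place of $\gamma_k$. The run is bounded by Remark 4.1. □

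With a constant step-size, an optimal choice for the exponential penalty is $r_k$ of order $1/(\sqrt k\ln k)$, and the dual rate is $\ln k/\sqrt k$. For the inverse barrier, $r_k$ is of order $k^{-3/4}$ and the rate is $k^{-1/4}$.

### 4.3. A Toy Example Revisited

The example of [2, §4.4] is

$$\min\{x_1\mid x_1^2+(x_2-1)^2\le1,\ \ -2x_1\le2,\ \ x_2-x_1\le2\}.$$

Here $\bar x=(-1,1)$, $\lambda^*=(\frac14,\frac14,0)$, $J=\{3\}$, $F^\perp=\{0\}\times\mathbb R$ and $H=\frac12\mathrm{Id}$. The solution of (9) is $(0,-1)$ for the exponential penalty and $(0,-2^{1/3})$ for the inverse barrier. In both cases $\theta''(u_i^*)=\frac14$. For the exact paths, Theorem 3.2 gives respectively

$$\frac{\lambda(r)-\lambda^*}{r\ln^2(1/r)}\to\frac18\,(1,-1,0),\qquad\frac{\lambda(r)-\lambda^*}{r^{1/3}}\to2^{-7/3}\,(1,-1,0).$$

The third constraint pushes $x(r)$ a distance of order $r\omega(r)$ along the common tangent of the first two. The curvature of the disc turns this displacement into an imbalance of order $r\omega(r)^2$ between their multipliers. If the third constraint is deleted, the solution and the first two coordinates of the center are unchanged, and the dual error drops to $O(r)$ for both penalties.

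## 5. Concluding Remarks

The orders obtained here depend only on the penalty, but the constants depend on the program, in particular through the smallest positive coordinate of $\lambda^*$. Our estimates are asymptotic and are not uniform complexity bounds.

Several questions remain open. The lower bound of §4.2 concerns parameters fixed in advance. A feedback rule that keeps $\|g^k\|=O(r_k^2)$ retains the error $O(\rho(r_k))$ for bounded iterates, and it would be interesting to know how fast such a rule can decrease $r_k$. We also do not know whether Theorem 3.2 holds when the Hessians are only Hölder continuous.
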